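# Well-Conditioned Grids for Hermite Interpolation with Arbitrary Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a function value and $n_k-1$ derivatives be prescribed at the $k$-th of $K\ge2$ grid points in $[-1,1]$. The multiplicities $n_k$ are given and arbitrary, but the grid may be chosen. We ask how small the Lebesgue constant for the function values can be made. If exactly $m\ge1$ of the interior multiplicities $n_2,\ldots,n_{K-1}$ are odd, we show that some grid has Lebesgue constant at most $\frac2\pi\log m+6$. Neither $K$ nor the size of the multiplicities enters this bound, and the factor $2/\pi$ cannot be lowered. A grid with Lebesgue constant $1$ exists if and only if $m=0$. If errors in the derivatives, scaled by the local grid spacing, are counted as well, the zeros of Bojanov's generalized Chebyshev polynomial give the bound $\frac2\pi\log K+6$. When all multiplicities are even, we obtain explicit grids with Lebesgue constant $1$ from Gaussian quadrature with multiple nodes.

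## 1. Introduction

Suppose one, two, and forty-seven items of Hermite data are prescribed at the grid points $-1$, $0$, and $1$. If the function value at $0$ is changed by $\epsilon$, the interpolant changes by
$$\epsilon\,(1+x)(1-x)^{47}(1+46x),$$
which is about $-2\times10^9\epsilon$ at $x=-1/2$. Now move the middle point to $-23/24$. Changing all three function values by at most $\epsilon$ then changes the interpolant by at most $\epsilon$ throughout $[-1,1]$.

In general, let $-1\le z_1<\cdots<z_K\le1$, with $K\ge2$, be grid points with multiplicities $n_1,\ldots,n_K\ge1$. Put
$$N=n_1+\cdots+n_K,\qquad \pi^*(z)=\prod_{k=1}^K(z-z_k)^{n_k}.$$
The Hermite interpolant of the data $f_{k,r}$, $0\le r<n_k$, is $\sum f_{k,r}L_{k,r}(x)$. The fundamental polynomials $L_{k,r}$ have degree less than $N$ and satisfy $L_{k,r}^{(s)}(z_l)=\delta_{k,l}\delta_{r,s}$ for $0\le s<n_l$.

Sadiq and Viswanath [13], following Butcher et al. [2], compute this interpolant in barycentric form for arbitrary multiplicities. They warn that the problem can be very badly conditioned, and they test their method with equal multiplicities at the Chebyshev points. This suggests a question that we have not found in the literature. *Does every list of multiplicities have a well-conditioned grid?*

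**Lebesgue constants.** The sensitivity of the interpolant to the function values is measured by
$$\Lambda=\max_{-1\le x\le1}\sum_{k=1}^K|L_{k,0}(x)|.$$
Since $\sum_kL_{k,0}=1$, we have $\Lambda\ge1$, with equality exactly when all the $L_{k,0}$ are nonnegative on $[-1,1]$.

To include the derivatives, let $h_k=\max(z_k-z_{k-1},z_{k+1}-z_k)$, where $z_0=-1$ and $z_{K+1}=1$. Define
$$\Lambda^*=\max_{-1\le x\le1}\sum_{k=1}^K\max_{0\le r<n_k}\frac{r!\,|L_{k,r}(x)|}{h_k^r}.$$
Then $\Lambda\le\Lambda^*$. Errors $e_{k,r}$ in the data change the interpolant by at most $\Lambda^*\max_k\sum_r|e_{k,r}|h_k^r/r!$.

**Earlier work.** If every $n_k=1$, Erdős [6] proved that $\Lambda\ge\frac2\pi\log K-C$ on every grid, with $C$ an absolute constant. If every $n_k=2$, Fejér [9] showed that $\Lambda=1$ at the zeros of Jacobi polynomials with $-1<\alpha,\beta\le0$. Egerváry and Turán [5] obtained $\Lambda=1$ for the multiplicities $1,2,\ldots,2,1$.

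For a fixed common multiplicity $n$ at the Chebyshev points, Szabados [16] proved that $\sum_k|L_{k,r}|$ is $\mathcal O(K^{-r}\log K)$ if $n-r$ is odd and $\mathcal O(K^{-r})$ if $n-r$ is even. On the same grid, Byrne, Mills, and Smith [3] found the asymptotics of $\Lambda$ for fixed odd $n$, and Smith [15] proved that $\Lambda=1$ for even $n$. Xiang and He [17] give fast algorithms for equal multiplicities at Jacobi points.

Shi [14] has estimated the fundamental polynomials on general grids. However, we know of no earlier bound on the best Lebesgue constant that is uniform over all lists of multiplicities.

**Arbitrary multiplicities.** Let $m$ be the number of odd integers among $n_2,\ldots,n_{K-1}$. In Section 4, we prove that there is a grid with
$$\Lambda=1\quad\text{if }m=0,\qquad\qquad \Lambda\le\frac2\pi\log m+6\quad\text{if }m\ge1. \tag{1.1}$$
Thus points of even multiplicity do not affect the bound, however many there are and however large their multiplicities. Erdős's theorem shows that (1.1) is the best bound in terms of $m$, up to the additive constant.

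In Section 3, we prove that $\Lambda^*\le\frac2\pi\log K+6$ on the grid for which $|\pi^*|$ equioscillates. In Section 5, we extend the theorems of Fejér and Smith to arbitrary even multiplicities.

**The method.** Call the interval between two neighboring grid points a *gap*. Call a gap *full* if $|\pi^*|$ attains its maximum over $[-1,1]$ there. For fixed $x$, each change of sign in the sequence $L_{1,0}(x),\ldots,L_{K,0}(x)$ adds one term to a bound for $\sum_k|L_{k,0}(x)|$. We show that $p$ sign changes across full gaps add at most $\frac2\pi\log p+5$ in total. We then place the grid so that, for every $x$, there are only $m$ sign changes and all of them occur across full gaps.

## 2. Barycentric weights and fundamental polynomials

In this section the grid is arbitrary and $x\in[-1,1]$ is not a grid point.

Let $\pi_k(z)=\pi^*(z)(z-z_k)^{-n_k}$. The barycentric weights $w_{k,s}$ are the Taylor coefficients of $1/\pi_k$ at $z_k$. The first barycentric form [2, 13] states that
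$$L_{k,r}(x)=\frac{\pi^*(x)}{r!}\sum_{s=0}^{n_k-r-1}\frac{w_{k,s}}{(x-z_k)^{n_k-r-s}}
=\frac{\pi^*(x)}{r!}\operatorname*{Res}_{z=z_k}\frac{(z-z_k)^r}{(x-z)\pi^*(z)}. \tag{2.1}$$

For a multiset $A$ of real numbers, define $\mathcal I_r(A)$ by
$$\prod_{a\in A}(1-az)^{-1}=\sum_{r\ge0}\mathcal I_r(A)z^r.$$
Let $A_k$ contain $1/(z_j-z_k)$ repeated $n_j$ times for each $j\ne k$. Then $w_{k,s}=\mathcal I_s(A_k)/\pi_k(z_k)$. The sum for $L_{k,0}(x)$ is the one that arises when the weights are updated, as in [13], to include $x$ as a new grid point. Indeed, with $y=1/(x-z_k)$,
$$L_{k,0}(x)=\frac{\pi_k(x)}{\pi_k(z_k)}\,y^{1-n_k}Q_k(y),\qquad Q_k(y)=\mathcal I_{n_k-1}(A_k\cup\{y\}). \tag{2.2}$$
Let $\varepsilon_k(x)$ be the sign of $\pi_k(x)/\pi_k(z_k)$. It is $-1$ raised to the number of grid points of odd multiplicity strictly between $x$ and $z_k$.

To find the sign of $Q_k$, let $E$ and the $E_a$ be independent exponential random variables of mean $1$, and put $X_k=\sum_{a\in A_k}aE_a$. Since $\mathbb E\,e^{zE}=(1-z)^{-1}$, we have
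$$Q_k(y)=\frac{\mathbb E\,(X_k+yE)^{n_k-1}}{(n_k-1)!}. \tag{2.3}$$
If $n_k$ is odd, $Q_k$ is therefore positive. This is a well-known proof of a theorem of Hunter [11]. For related inequalities in Hermite interpolation, see [14, 16].

If $n_k$ is even, $Q_k$ is a strictly increasing monic polynomial. It has exactly one real zero $y_k$, which depends continuously on the grid. For every real $x\neq z_k$, the sign of $y^{1-n_k}Q_k(y)$ is then the sign of
$$v_k(x)=1-y_k(x-z_k).$$
If all multiplicities are $2$, this is Fejér's linear factor [9].

Finally, if $k$ is $1$ or $K$ and $z_1<x<z_K$, all elements of $A_k\cup\{y\}$ have the same sign. In that case $y^{1-n_k}Q_k(y)>0$. We have proved the following lemma.

**Lemma 1.** *If $n_k$ is odd, or if $k\in\{1,K\}$ and $z_1<x<z_K$, then $\varepsilon_k(x)L_{k,0}(x)>0$. If $n_k$ is even, $L_{k,0}(x)$ has the sign of $\varepsilon_k(x)v_k(x)$.*

We turn from signs to magnitudes. For a gap $G_j=(z_j,z_{j+1})$, $1\le j<K$, which does not contain $x$, define
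$$R_j(x)=\Bigl|\sum L_{k,0}(x)\Bigr|,$$
where the sum is over the grid points that $G_j$ separates from $x$.

For a finite nonempty real multiset $Y$ and a real number $c\notin Y$, which we call a cut, let $D_c(Y)$ be the sum of the residues of $\prod_{t\in Y}(z-t)^{-1}$ to the right of $c$. Let $Y_0$ consist of $x$ and the grid points with their multiplicities. The residues for $Y_0$ sum to zero, so (2.1) gives
$$R_j(x)=|\pi^*(x)D_c(Y_0)|\quad\text{for }c\in G_j. \tag{2.4}$$

If $Y$ lies on one side of $c$, then $D_c(Y)=0$, except that $D_c(Y)=1$ for a single point to the right of $c$. If $Y$ contains points $t<c<t'$, then
$$(t'-t)D_c(Y)=D_c(Y\setminus\{t\})-D_c(Y\setminus\{t'\}),$$
where one copy of the point is removed. By induction, $(-1)^{q-1}D_c(Y)\ge0$, where $q$ is the number of elements of $Y$ to the right of $c$. Hence there is no cancellation in the last identity:
$$(t'-t)|D_c(Y)|=|D_c(Y\setminus\{t\})|+|D_c(Y\setminus\{t'\})|. \tag{2.5}$$

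**Lemma 2.** *With the sum on the right taken over the gaps not containing $x$,*
$$\sum_{k=1}^K\max_{0\le r<n_k}\frac{r!\,|L_{k,r}(x)|}{h_k^r}\le1+2\sum_jR_j(x).$$

*Proof.* Let $k-$ and $k+$ denote cuts immediately to the left and right of $z_k$. Let $Y_r$ be $Y_0$ with $r$ copies of $z_k$ removed. By (2.1),
$$r!\,L_{k,r}(x)=\pi^*(x)\bigl(D_{k+}(Y_r)-D_{k-}(Y_r)\bigr).$$
If $Y_0$ has a point on the other side of the cut $k\pm$ from $z_k$, the nearest such point is within $h_k$ of $z_k$. Applying (2.5) $r$ times then gives $|D_{k\pm}(Y_r)|\le h_k^r|D_{k\pm}(Y_0)|$. If there is no such point, both sides vanish.

The left side of the lemma is therefore at most
$$|\pi^*(x)|\sum_k\bigl(|D_{k-}(Y_0)|+|D_{k+}(Y_0)|\bigr).$$
Each gap not containing $x$ contributes $2R_j(x)$. The values of $D_c(Y_0)$ immediately to the left and right of $x$ have opposite signs and differ by $1/\pi^*(x)$, so together they contribute at most $1$. A cut with all of $Y_0$ on one side contributes nothing. ∎

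## 3. Full gaps

Let $M=\max_{[-1,1]}|\pi^*|$. Each gap $G_j$ contains exactly one critical point $\xi_j$ of $\pi^*$, and it is simple. Put $M_j=|\pi^*(\xi_j)|$, so that $G_j$ is full when $M_j=M$.

We work with the trigonometric polynomial
$$T(\zeta)=\pi^*(\cos\zeta)/M.$$
It has only real zeros, and $|T|\le1$ on the real line. A full gap is the image under the cosine of an interval $J\subset(0,\pi)$. We call $J$, $-J$, and $2\pi-J$ *full arcs*. A full arc $J$ lies between consecutive zeros of $T$ and contains one point $\vartheta_J$ with $|T(\vartheta_J)|=1$. Put $a_J=1/|T''(\vartheta_J)|$.

Fix $x=\cos\theta$, with $0<\theta<\pi$ and $x$ not a grid point. For a full arc not containing $\theta$, define
$$b_J=\frac{\sqrt{a_J}}{|\vartheta_J-\theta|}.$$
We have $1/a_J=-(T'/T)'(\vartheta_J)=\sum_t(\vartheta_J-t)^{-2}$, summed over the zeros of $T$ with multiplicity. One of these zeros lies between $\theta$ and $\vartheta_J$. Therefore
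$$b_J\le1. \tag{3.1}$$

An analytic map $F$ of the upper half plane $\mathbb H$ into itself is called a Pick function. Its Nevanlinna representation [4, Chapter II] gives a constant $\gamma\ge0$ and a positive measure $\mu$ such that
$$\frac{\operatorname{Im}F(\tau)}{\operatorname{Im}\tau}=\gamma+\int\frac{d\mu(t)}{|t-\tau|^2},\qquad F'(\tau)=\gamma+\int\frac{d\mu(t)}{(t-\tau)^2}. \tag{3.2}$$
The measure vanishes on any open interval across which $F$ continues analytically with real values. A real pole with residue $-a$ is an atom of mass $a$.

The next proof compares $T$ with the cosine by an analytic change of variable. This device comes from the theory of comb functions [7].

**Lemma 3.** *Every full arc $J$ not containing $\theta$ satisfies*
$$b_J\le\frac1\pi\int_J\frac{dt}{|t-\theta|}. \tag{3.3}$$
*Suppose $G_j=\cos J$, with $J\subset(0,\pi)$, is a full gap not containing $x$. Let $J'=-J$ if $J$ is to the right of $\theta$, and $J'=2\pi-J$ otherwise. Then*
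$$2R_j(x)\le|T(\theta)|\,(b_J+b_{J'}). \tag{3.4}$$

*Proof.* Let $I=(-\pi/2,\pi/2)$. The equation
$$T(\psi(\tau))=T(\vartheta_J)\cos\tau$$
defines an increasing real analytic bijection $\psi:I\to J$. It satisfies $\psi'>0$, $\psi(0)=\vartheta_J$, and $\psi'(0)=\sqrt{a_J}$.

We first extend $\psi$ to a Pick function. Let $U=\mathbb C\setminus[-1,1]$. All critical values of $\pi^*/M$ lie in $[-1,1]$, so this polynomial is a covering map over $U$. The preimage of $U$ is contained in $U$. The map $\cos:\mathbb H\to U$ is also a covering map. Since $\mathbb H$ is simply connected, $\tau\mapsto T(\vartheta_J)\cos\tau$ can be lifted through these two coverings in turn, giving an analytic map $\mathbb H\to\mathbb H$. Just above $I$ we have $\operatorname{Im}\psi>0$, and we choose the lifts to agree with $\psi$ there.

Let $\eta$ be real and outside the closure of $J$. Put $F=\log(\psi-\eta)$ if $\eta$ is to the left of $J$, and $F=-\log(\eta-\psi)$ otherwise. Then $F$ is a Pick function which is real on $I$. By (3.2), $F'$ is convex on $I$, so $F'(0)$ is at most the average of $F'$ over $I$. With $\eta=\theta$, this is (3.3). From (3.2) we also get
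$$\operatorname{Im}F(iu)\le uF'(0)=\frac{u\sqrt{a_J}}{|\vartheta_J-\eta|}\quad\text{for }u>0. \tag{3.5}$$

To prove (3.4), we may assume $J\subset(\theta,\pi)$. The other case follows by reflecting the grid and $x$ about $0$.

Consider the curve $z(u)=\cos\psi(iu)$ for $u\ge0$. It starts at $\xi_j$ and satisfies $\pi^*(z(u))=\pi^*(\xi_j)\cosh u$, so it tends to infinity. It does not return to the real axis. Indeed, the real points with $|\pi^*|>M$ form two rays outside $[-1,1]$, and $\pi^*$ is monotone on each. If the curve met one of these rays, uniqueness of lifts would keep it there for all $u>0$, contrary to $z(0)=\xi_j$. It follows that $\psi(iu)$, $u>0$, stays in the half strip $0<\operatorname{Re}\zeta<\pi$, $\operatorname{Im}\zeta>0$.

In that half strip, with all arguments taken in $[0,\pi]$,
$$\arg(x-\cos\zeta)\le\arg(\zeta-\theta)+\arg(\zeta+\theta).$$
To see this, note that both sides are bounded and harmonic. Both equal $\pi$ on the imaginary axis and on $[0,\theta)$. Apart from the point $\theta$, the left side vanishes on the rest of the boundary. The maximum principle gives the inequality. Using (3.5) with $\eta=\pm\theta$, we obtain
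$$\phi(u):=\arg(x-z(u))\le u\,(b_J+b_{J'}).$$

The curve and its complex conjugate form a contour that crosses the real axis only at $\xi_j$. We evaluate the sum of residues in (2.4) by integrating $1/((z-x)\pi^*(z))$, which is $\mathcal O(|z|^{-3})$, along this contour. The real part of $dz/(z-x)$ cancels between the two halves. After an integration by parts, we are left with
$$R_j(x)=\frac{|T(\theta)|}{\pi}\left|\int_0^\infty\frac{d\phi(u)}{\cosh u}\right|
=\frac{|T(\theta)|}{\pi}\int_0^\infty\phi(u)\,\frac{\sinh u}{\cosh^2u}\,du.$$
Since $\int_0^\infty u\sinh u\,\cosh^{-2}u\,du=\pi/2$, inequality (3.4) follows. ∎

Summing (3.3) gives a logarithm with the correct factor in front. To make its argument depend only on the number of gaps, we treat the distant arcs separately.

**Proposition 4.** *On any grid, let $x\in(-1,1)$ be different from the grid points, and take any $p\ge1$ full gaps not containing $x$. The sum over those gaps satisfies*
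$$2\sum_jR_j(x)\le\frac2\pi\log p+5.$$

*Proof.* By (3.4), it is enough to bound $|T(\theta)|\sum b_J$ over $2p$ disjoint full arcs not containing $\theta$.

Let $f(s)=\log|T(\theta+is)|$. The function $e^{iN\zeta}T(\zeta)$ is a polynomial in $e^{i\zeta}$ with all its zeros on the unit circle. The Poisson formula therefore gives
$$\frac{f(s)}s=N+\frac1\pi\int_{-\infty}^{\infty}\frac{\log|T(t)|}{(t-\theta)^2+s^2}\,dt.$$
Because $\log|T|\le0$ on the real line, $f(s)/s$ is nondecreasing. Since $f(0)\le0$ and $f(s)\to\infty$, there is an $s_0>0$ with $f(s_0)=1$. From now on let $s=ps_0$. Then
$$\left|\frac{T'}T(\theta+is)\right|\ge f'(s)\ge\frac{f(s)}s\ge\frac1{s_0}. \tag{3.6}$$

*Distant arcs.* Up to a constant, $T$ is a product of factors $\sin((\zeta-t)/2)$ with $t$ real. Hence $-T'/T$ is a Pick function, and so is $T/T'$. The latter has residue $-a_J$ at $\vartheta_J$. By (3.2) and (3.6),
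$$\sum_J\frac{a_J}{(\vartheta_J-\theta)^2+s^2}\le\frac1s\operatorname{Im}\frac T{T'}(\theta+is)\le\frac{s_0}s=\frac1p.$$
Thus the arcs with $|\vartheta_J-\theta|\ge s$ have $\sum b_J^2\le2/p$. There are at most $2p$ of them, so the Cauchy–Schwarz inequality gives $\sum b_J\le2$.

*Nearby arcs.* Let $d$ be the distance from $\theta$ to the nearest zero of $T$. Every arc in the sum is at distance at least $d$ from $\theta$. By (3.3), the arcs contained in $[\theta-s,\theta+s]$ satisfy
$$\sum b_J\le\frac2\pi\log^+\frac sd\le\frac2\pi\log p+\frac2\pi\log^+\frac{s_0}d,$$
where $\log^+=\max(\log,0)$.

In passing from $\theta$ to $\theta+is_0$, the squared modulus of the factor $\sin((\zeta-t)/2)$ is multiplied by
$$1+\frac{\sinh^2(s_0/2)}{\sin^2((\theta-t)/2)}.$$
Keeping only the factor of the nearest zero, we get $e=|T(\theta+is_0)|\ge|T(\theta)|\,s_0/d$. Since $\log^+v\le v/e$ for $v>0$, it follows that $|T(\theta)|\log^+(s_0/d)\le1$.

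*Remaining arcs.* Any other arc contains $\theta-s$ or $\theta+s$. There are at most two of these, and each has $b_J\le1$ by (3.1).

Adding the three contributions and using $|T(\theta)|\le1$, we obtain the bound $\frac2\pi\log p+\frac2\pi+4$. ∎

Bojanov [1] proved that, for any multiplicities in a given order, there is a unique grid minimizing $M$. It lies in $(-1,1)$, and $|\pi^*|$ attains the value $M$ at $\pm1$ and in every gap (see also [8]). We call it the *generalized Chebyshev grid*. All its gaps are full, so Lemma 2 and Proposition 4 give the following theorem.

**Theorem 5.** *For any multiplicities $n_1,\ldots,n_K$, the generalized Chebyshev grid satisfies*
$$\Lambda\le\Lambda^*\le\frac2\pi\log K+6.$$

For equal multiplicities this grid consists of the Chebyshev points, and $h_k\le\pi/K$. On $[-1,1]$ we then have
$$\sum_k|L_{k,r}(x)|\le\frac1{r!}\left(\frac\pi K\right)^r\left(\frac2\pi\log K+6\right).$$
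This is the logarithmic bound of Szabados, with an explicit constant that does not depend on the multiplicity.

## 4. Placing the grid points

To replace $K$ by $m$, we allow some gaps not to be full and use that freedom to control the signs of the $L_{k,0}$. We take $z_1=-1$ and $z_K=1$. The $m$ interior grid points of odd multiplicity divide $[-1,1]$ into $m+1$ closed intervals, which we call *blocks*.

Let $B=[t,t']$ be a block. A grid point $z_k$ strictly inside $B$ has even multiplicity, so the linear function $v_k$ is defined. Since $v_k(z_k)=1$, at least one of $v_k(t)$ and $v_k(t')$ is positive. The angle
$$\varphi_k=\arg\bigl(v_k(t')+iv_k(t)\bigr)\in(-\pi/2,\pi)$$
is therefore a continuous function of the grid. The function $v_k(x)$ is a positive multiple of
$$(x-t)\cos\varphi_k+(t'-x)\sin\varphi_k. \tag{4.1}$$

When working in $B$, we assign the angle $0$ to its left end and $\pi/2$ to its right end. For each gap $G_j\subset B$, put
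$$\kappa_j=\varphi_{j+1}-\varphi_j.$$
The $\kappa_j$ of each block sum to $\pi/2$.

**Lemma 6.** *For any multiplicities, there is a grid with $z_1=-1$ and $z_K=1$ such that every $\kappa_j\ge0$ and every gap with $\kappa_j>0$ is full.*

*Proof.* We need a grid on which all the continuous functions
$$F_j=\min(\kappa_j,\;1-M_j/M),\qquad1\le j<K,$$
vanish. Describe the grid by its gap lengths $\delta_j=z_{j+1}-z_j$.

At least one gap is full. Since $\pi^*$ is monic, $M\ge2^{1-N}$, while $M_j\le2^{N-1}\delta_j$. Hence every full gap has length at least $4^{1-N}$.

For $0<\epsilon<4^{1-N}$, let $\Sigma_\epsilon$ be the simplex defined by $\delta_j\ge\epsilon$ and $\sum\delta_j=2$. Map $\delta\in\Sigma_\epsilon$ to the point of $\Sigma_\epsilon$ nearest to $\delta+F(\delta)$. By Brouwer's theorem, this map has a fixed point $\delta$. There we have $F(\delta)\cdot(\delta'-\delta)\le0$ for all $\delta'\in\Sigma_\epsilon$. Transferring length from one gap to another shows that
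$$F_j=\max_lF_l\quad\text{whenever }\delta_j>\epsilon.$$

Applied to a full gap, this gives $\max_lF_l\le0$. Since some $\kappa_l$ is positive, we also have $\max_lF_l\ge0$. So the fixed point has two properties:

1. $F_j=0$ whenever $\delta_j>\epsilon$.
2. $\kappa_j\le0$ whenever $G_j$ is not full.

It remains to show that, for small $\epsilon$, every $\delta_j$ exceeds $\epsilon$.

If not, there is a sequence of fixed points, with $\epsilon\to0$, along which every $\delta_j$ converges and some limit is zero. Let $G_a,\ldots,G_{b-1}$ be a maximal run of consecutive gaps whose lengths tend to zero. Eventually none of them is full, so all of them have $\kappa_j\le0$. Let $B=[t,t']$ be the block containing $G_a$, and let $z_c$ be the last of $z_{a+1},\ldots,z_b$ that lies in $B$.

We claim that eventually $\varphi_a\le0$. If $z_a=t$, this holds by definition. Otherwise $n_a$ is even and $\delta_{a-1}$ has a positive limit. Put $y=1/(t-z_a)<0$, and multiply the elements of $A_a\cup\{y\}$ by $\delta_a$. The largest element becomes $1$ and the negative elements tend to zero. Since $\mathcal I_{n_a-1}$ is the sum of all monomials of degree $n_a-1$, we get
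$$\liminf\delta_a^{\,n_a-1}Q_a(y)\ge1.$$
Thus eventually $y^{1-n_a}Q_a(y)<0$. This means that $v_a(t)<0$, and hence $\varphi_a<0$.

Similarly, either $z_c=t'$, or $c=b$ and the reflected argument gives $v_b(t')<0$. In both cases $\varphi_c\ge\pi/2$. Therefore $\kappa_a+\cdots+\kappa_{c-1}\ge\pi/2$, which contradicts $\kappa_j\le0$. ∎

**Theorem 7.** *Let $n_1,\ldots,n_K$ be any multiplicities, and let $m$ be the number of odd integers among $n_2,\ldots,n_{K-1}$. On a grid given by Lemma 6,*
$$\Lambda=1\quad\text{if }m=0,\qquad\qquad\Lambda\le\frac2\pi\log m+6\quad\text{if }m\ge1.$$
*If $m\ge1$, every grid has $\Lambda>1$.*

*Proof.* By continuity, it is enough to consider $x\in(-1,1)$ different from the grid points. We will choose signs $\sigma_k=\pm1$ with $\sigma_kL_{k,0}(x)\ge0$. At the ends of the blocks, Lemma 1 allows us to take $\sigma_k=\varepsilon_k(x)$. Within each block, Lemma 6 says that the angles are nondecreasing from $0$ to $\pi/2$.

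First suppose the block $B$ contains $x$. Then $\varepsilon_k(x)=1$ at all its grid points. By (4.1), $v_k(x)\ge0$ at those strictly inside. We may therefore take $\sigma_k=1$ throughout $B$.

Now suppose $B=[t,t']$ does not contain $x$. Define $\varphi^*\in(0,\pi/2)$ by
$$\tan\varphi^*=\frac{x-t}{x-t'}.$$
Choose the gap $G_j\subset B$ with $\varphi_j\le\varphi^*<\varphi_{j+1}$. It has $\kappa_j>0$, so it is full.

By (4.1), $v_k(x)$ has the sign of $\sin(\varphi_k-\varphi^*)$ if $x<t$, and the opposite sign if $x>t'$. In either case, $v_k(x)\le0$ for the inside points on the side of $G_j$ nearer to $x$, and $v_k(x)\ge0$ for those on the farther side. The sign $\varepsilon_k(x)$ has one value at the inside points and the far end of $B$, and the opposite value at the near end. By Lemma 1, we may choose the $\sigma_k$ in $B$ so that they change across $G_j$ and nowhere else.

The whole sequence $\sigma_k$ thus equals $1$ next to $x$ and changes across exactly $m$ gaps, all of them full. Summing by parts and using $\sum_kL_{k,0}=1$, we get
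$$\sum_k|L_{k,0}(x)|=\sum_k\sigma_kL_{k,0}(x)\le1+2\sum_jR_j(x),$$
where the last sum is over those $m$ gaps. If $m=0$ it is empty. Otherwise Proposition 4 gives the stated bound.

Finally, take any grid with $m\ge1$. By Lemma 1, $L_{1,0}$ is negative just to the right of the first interior point of odd multiplicity. Hence $\Lambda>1$. ∎

*Remark.* Take $K=m+2$ and all $n_k=1$, and apply the lower bound of Erdős [6]. Together with Theorem 7, it shows that
$$\sup_{\text{multiplicities}}\ \inf_{\text{grids}}\ \Lambda=\frac2\pi\log m+\mathcal O(1),$$
where the supremum is over lists of any length with $m\ge1$ odd interior entries.

## 5. Explicit grids for even multiplicities

Suppose that all the $n_k$ are even, and let $W(x)=(1-x)^\alpha(1+x)^\beta$ with $\alpha,\beta>-1$. There is a unique grid in $(-1,1)$ such that
$$\int_{-1}^1\frac{\pi^*(x)}{x-z_k}\,W(x)\,dx=0\quad\text{for }k=1,\ldots,K. \tag{5.1}$$
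Its points are the nodes of the Chakalov–Popoviciu quadrature rule, which is the Gaussian rule with node multiplicities $n_k-1$. For existence and uniqueness, see [10]. For their numerical computation, see [12].

**Theorem 8.** *If all multiplicities are even and $-1<\alpha,\beta\le0$, the grid (5.1) has $L_{k,0}\ge0$ on $[-1,1]$ for every $k$. Hence $\Lambda=1$.*

*Proof.* Condition (5.1) says that $\int L_{k,n_k-1}W=0$. Integrating the interpolation formula therefore gives
$$\int_{-1}^1PW\,dx=\sum_k\mathcal Q_k(P)\quad\text{for }\deg P\le N-1,$$
where $\mathcal Q_k(P)$ is a linear combination of the derivatives of $P$ at $z_k$ of orders $0,\ldots,n_k-2$.

Put $\rho=(1-x^2)W$ and
$$\mathcal Df=\frac{(\rho f)'}W=(1-x^2)f'+\bigl(\beta-\alpha-(\alpha+\beta+2)x\bigr)f.$$
If $\deg P\le N-2$, then $\deg\mathcal DP\le N-1$. Since $\rho(\pm1)=0$, it follows that $\sum_k\mathcal Q_k(\mathcal DP)=0$.

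This last sum is a linear combination of the $N$ items of Hermite data of $P$. Those data are coordinates on the polynomials of degree less than $N$. A combination that vanishes for all degrees up to $N-2$ must be a multiple of the coefficient of $x^{N-1}$, which is $\sum_k\operatorname{Res}_{z_k}P/\pi^*$. Hence there is a constant $C$ such that
$$\mathcal Q_k(\mathcal Df)=C\operatorname*{Res}_{z=z_k}\frac{f(z)}{\pi^*(z)}$$
for every $k$ and every $f$ analytic near $z_k$. We have $C\ne0$, because $\mathcal Df=1$ can be solved near each $z_k$ and $\sum_k\mathcal Q_k(1)>0$. Taking $f=1/\rho$ gives
$$\operatorname*{Res}_{z=z_k}\frac1{\rho(z)\pi^*(z)}=0. \tag{5.2}$$

Let $y_\pm=1/(\pm1-z_k)$, so that $y_-<0<y_+$. Then
$$\frac{\rho(z_k)}{\rho(z)}=\bigl(1-y_+(z-z_k)\bigr)^{-\alpha-1}\bigl(1-y_-(z-z_k)\bigr)^{-\beta-1}.$$
Let $\Gamma_+$ and $\Gamma_-$ be gamma random variables of scale $1$ and shapes $\alpha+1$ and $\beta+1$, independent of each other and of $X_k$. As in (2.3), equation (5.2) becomes
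$$\mathbb E\,(X_k+y_+\Gamma_++y_-\Gamma_-)^{n_k-1}=0.$$

Since $\alpha+1\le1$, the exponential variable $E$ can be realized as $\Gamma_+$ plus an independent nonnegative variable. Then $y_+E>y_+\Gamma_++y_-\Gamma_-$ almost surely. The power $n_k-1$ is odd, so (2.3) gives $Q_k(y_+)>0$. In the same way, $Q_k(y_-)<0$.

These two inequalities say that $v_k(\pm1)>0$. Thus $v_k$ is positive on $[-1,1]$. All the $\varepsilon_k$ equal $1$, and Lemma 1 completes the proof. ∎

If every $n_k=2$, then (5.2) is the electrostatic equation of Stieltjes for the zeros of Jacobi polynomials, and Theorem 8 is Fejér's theorem. For equal even multiplicities and $\alpha=\beta=-1/2$, the grid (5.1) consists of the Chebyshev points, and we recover Smith's theorem.

Our results have some limits. They concern the conditioning of the interpolation problem, and do not bound the rounding errors of any algorithm. The bound (1.1) is sharp in the worst case for each $m$, but a particular list of multiplicities may allow a smaller constant. The grid of Lemma 6 comes from a fixed point theorem, and we have not proved it unique or given a convergent method for finding it. For its sensitivity to derivative data we claim only $\Lambda^*\le2K\Lambda$, which holds on every grid by Lemma 2 and the inequality $R_j\le\Lambda$.

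When the derivatives are subject to error, we recommend the generalized Chebyshev grid of Theorem 5. When only the function values are subject to error and all multiplicities are even, the grids of Theorem 8 are optimal.
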